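# Short Proofs for the Unconstrained Reformulation of Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Taji and Fukushima proved that the difference of two regularized gap functions, built from a smooth and uniformly strongly convex distance-like function, is nonnegative on the whole space and vanishes exactly at the solutions of the variational inequality problem (VIP). We give a direct proof of this theorem that needs neither the usual two-sided estimate nor the lemma that solutions are fixed points. We also give short proofs of the companion theorems on stationary points, global error bounds and descent, under their original additional hypotheses. For strongly monotone problems, one inequality yields the error bound in both the Lipschitz case and the compact case, and also the boundedness of level sets needed by the descent method.

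**Key words:** Variational inequality problems, D-gap function, unconstrained reformulation, global error bound, descent method.

## 1. Introduction

Let $S\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuously differentiable. A point $x$ solves the variational inequality problem (VIP) if

$$x\in S\quad\text{and}\quad \langle F(x),u-x\rangle\ge 0\quad\text{for all }u\in S. \tag{1}$$

Merit functions turn (1) into a minimization problem. The gap function of Auslender [2] and its differentiable versions, due to Auchmuty [1] and Fukushima [5], have to be minimized over $S$. Wu, Florian and Marcotte [13] replaced Fukushima's quadratic regularization by a distance-like function $\phi$, described in Section 2. This gives, for $t>0$,

$$\Psi_t(x,y)=\langle F(x),x-y\rangle-t\phi(x,y),\qquad f_t(x)=\max_{y\in S}\Psi_t(x,y). \tag{2}$$

Peng [10] discovered, in the quadratic case, that subtracting two such functions removes the constraint. Yamashita, Taji and Fukushima [14] then treated the general difference

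$$g(x)=f_\alpha(x)-f_\beta(x),\qquad 0<\alpha<\beta,$$

now called the generalized D-gap function. Their main theorem [14, Theorem 3.2] states that $g\ge0$ on $R^n$ and that the zeros of $g$ are the solutions of VIP.

The proofs known to us, namely that of [14] and the textbook treatment of the quadratic case [4, Section 10.3], rest on two statements about the maximizer $y_t(x)$ in (2):

$$(\beta-\alpha)\phi(x,y_\beta(x))\le g(x)\le(\beta-\alpha)\phi(x,y_\alpha(x)), \tag{3}$$

$$x\text{ solves VIP}\iff y_t(x)=x. \tag{4}$$

The longest step in [14] is the forward implication in (4), which adds two variational inequalities and then uses strong convexity.

The aim of this paper is to shorten that argument. We dispense with the forward implication in (4) and the upper bound in (3), because at a solution the two maximal values can be read off from signs without locating a maximizer. The lower bound in (3) is taken from [14] and reproved in one line. The vanishing of $f_t$ at solutions is classical [5, 13] and is also reproved. Thus the simplification consists in removing steps, after which convexity of $\phi$ and uniqueness of the maximizer play no part in the equivalence.

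We also prove the other theorems of [14], keeping their numbers for ease of comparison. The proofs of Theorems 3.1 and 3.3 are the known ones in condensed form. In Section 4, a single inequality replaces both the estimate that [14] imports from [13] and the separate argument for compact $S$. The same inequality supplies the compactness needed in Section 5. No result of [13] or [14] is assumed. The only theorem quoted beyond elementary analysis is the unique solvability of a strongly monotone VIP, and the main theorem does not use it.

## 2. The generalized regularized gap function

As in [13, 14], the function $\phi:R^{2n}\to R$ is subject to the following conditions.

**C.1** $\phi$ is continuously differentiable.

**C.2** $\phi\ge0$.

**C.3** There is $\lambda>0$ such that, for all $x,y_1,y_2\in R^n$,
$$\phi(x,y_1)\ge\phi(x,y_2)+\langle\nabla_y\phi(x,y_2),y_1-y_2\rangle+\lambda\|y_1-y_2\|^2 .$$

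**C.4** $\phi(x,y)=0$ exactly when $x=y$.

By C.2 and C.4, the point $x$ minimizes $\phi(x,\cdot)$ on $R^n$. This and C.3 with $y_2=x$ give

$$\nabla_y\phi(x,x)=0,\qquad \phi(x,y)\ge\lambda\|x-y\|^2. \tag{5}$$

Hence the strictly concave function $\Psi_t(x,\cdot)$ tends to $-\infty$ at infinity, and it has a unique maximizer $y_t(x)$ on $S$. Its derivative at $y_t(x)$ in the direction of any point of $S$ is nonpositive. In other words, the vector $p_t(x)=F(x)+t\nabla_y\phi(x,y_t(x))$ satisfies

$$\langle p_t(x),u-y_t(x)\rangle\ge0\quad\text{for all }u\in S. \tag{6}$$

We omit the argument $x$ when it is fixed, and we write $\nabla F$ for the transposed Jacobian.

## 3. Unconstrained reformulation

We first record the smoothness of $g$, by Danskin's argument [3]. It is not needed for the main theorem.

**Theorem 3.1** *Under C.1–C.4, the map $y_t$ is continuous, the functions $f_t$ and $g=f_\alpha-f_\beta$ are continuously differentiable, and*

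$$\nabla f_t(x)=F(x)+\nabla F(x)(x-y_t(x))-t\nabla_x\phi(x,y_t(x)). \tag{7}$$

**Proof.** Fix $u\in S$. By (5),
$$\Psi_t(x,u)\le f_t(x)\le\|F(x)\|\,\|x-y_t(x)\|-t\lambda\|x-y_t(x)\|^2,$$
so $y_t$ is bounded on bounded sets. As $x'\to x$, every cluster point of $y'=y_t(x')$ maximizes $\Psi_t(x,\cdot)$ on $S$. Hence $y'\to y=y_t(x)$. Moreover,
$$\Psi_t(x',y)-\Psi_t(x,y)\le f_t(x')-f_t(x)\le\Psi_t(x',y')-\Psi_t(x,y').$$
By the mean value theorem, both ends equal $\langle\nabla_x\Psi_t(x,y),x'-x\rangle+o(\|x'-x\|)$. This proves (7), whose right-hand side is continuous. □

We come to the main theorem.

**Theorem 3.2** *Under C.1–C.4, we have $g(x)\ge0$ for every $x\in R^n$, with equality if and only if $x$ solves VIP.*

**Proof.** Use $y_\beta$ as a trial point in the maximum defining $f_\alpha(x)$:

$$g(x)\ge\Psi_\alpha(x,y_\beta)-\Psi_\beta(x,y_\beta)=(\beta-\alpha)\phi(x,y_\beta)\ge0. \tag{8}$$

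If $g(x)=0$, then $x=y_\beta\in S$ by C.4. Hence $p_\beta=F(x)$ by (5), and (6) is exactly (1).

If $x$ solves VIP, then both terms of $\Psi_t(x,y)$ are nonpositive for $y\in S$, and both vanish at $y=x\in S$. Hence $f_\alpha(x)=f_\beta(x)=0$. □

Here $y_\beta$ may be any maximizer, and (6) is used only when that maximizer is $x$. The proof therefore remains valid if C.3 is replaced by the assumption that the two maxima are attained. It uses no regularity of $F$.

The study of stationary points requires a further condition from [14].

**C.5** $\nabla_x\phi(x,y)=-\nabla_y\phi(x,y)$ for all $x,y\in R^n$.

Put $r=y_\alpha-y_\beta$ and $s=p_\beta-p_\alpha$. Under C.5, formula (7) reads $\nabla f_t=p_t+\nabla F\,(x-y_t)$. Together with (6), this gives

$$\nabla g=-\nabla F\,r-s,\qquad \langle r,s\rangle=\langle p_\beta,y_\alpha-y_\beta\rangle+\langle p_\alpha,y_\beta-y_\alpha\rangle\ge0. \tag{9}$$

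**Theorem 3.3** *Assume C.1–C.5. If $\nabla g(x)=0$ and $\nabla F(x)$ is positive definite, then $x$ solves VIP.*

**Proof.** By (9), $s=-\nabla F\,r$ and $\langle r,\nabla F\,r\rangle\le0$, so $r=s=0$. For $y=y_\alpha=y_\beta$ we then have $(\beta-\alpha)\nabla_y\phi(x,y)=s=0$. Thus $y$ minimizes the convex function $\phi(x,\cdot)$, which means that $y=x$. Again (6) becomes (1). □

## 4. Global error bound

From now on $F$ is strongly monotone on $R^n$, that is, for some $\mu>0$,
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2\quad\text{for all }u,v\in R^n.$$
A VIP with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [4, Theorem 2.3.3]. We denote it by $x^*$. Given $x\in R^n$, write
$$y=y_\beta(x),\qquad h=x-y,\qquad q=\beta\nabla_y\phi(x,y).$$
By (5) and (8),

$$g(x)\ge\lambda(\beta-\alpha)\|h\|^2. \tag{10}$$

The classical residual estimate [9, 13] applies monotonicity to the pair $x,x^*$. We apply it to the pair $x,\ x^*+h$, whose difference is $y-x^*$. This is a form of a familiar device in sensitivity analysis (see [4, Chapters 5 and 6]): the point $y$ is an exact solution of a perturbed VIP, here the one with map $F(\cdot+h)+q$.

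**Lemma 4.1** *Assume C.1–C.4, and let $F$ be strongly monotone on $R^n$. Then, for every $x\in R^n$,*

$$\mu\|y-x^*\|\le\|F(x^*+h)-F(x^*)\|+\|q\|. \tag{11}$$

**Proof.** By (6) and (1), $\langle F(x)+q,y-x^*\rangle\le0\le\langle F(x^*),y-x^*\rangle$. Therefore
$$\mu\|y-x^*\|^2\le\langle F(x)-F(x^*+h),y-x^*\rangle\le\langle F(x^*)-F(x^*+h)-q,\;y-x^*\rangle .$$
Apply the Cauchy–Schwarz inequality. □

For the error bound, [14] uses the following condition in place of C.5.

**C.6** There is $M>0$ such that $\nabla_y\phi(x,\cdot)$ is $M$-Lipschitz for every $x\in R^n$.

By (5), it implies $\|q\|\le\beta M\|h\|$.

**Theorem 4.1** *Assume C.1–C.4 and C.6, and let $F$ be strongly monotone on $R^n$. Suppose that one of the following holds:*

(a) *$F$ is Lipschitz continuous on $R^n$;*

(b) *$S$ is compact;*

(c) *$S=R^n$.*

*Then there is $c>0$ such that $\|x-x^*\|\le c\sqrt{g(x)}$ for all $x\in R^n$.*

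**Proof.** By (10), it suffices to bound $\|x-x^*\|$ by a constant multiple of $\|h\|$.

In cases (a) and (b), $F$ has a Lipschitz constant $L$ on the closed ball about $x^*$ of radius $\operatorname{diam}S\in[0,\infty]$. If $\|h\|<\|y-x^*\|$, then $x^*+h$ lies in this ball, and (11) gives $\mu\|y-x^*\|\le(L+\beta M)\|h\|$. So, for every $x$,
$$\|x-x^*\|\le\|h\|+\|y-x^*\|\le\Big(1+\max\Big\{1,\frac{L+\beta M}{\mu}\Big\}\Big)\|h\|.$$

In case (c), (1) and (6) give $F(x^*)=0$ and $F(x)=-q$. Strong monotonicity then yields $\mu\|x-x^*\|\le\|q\|\le\beta M\|h\|$. □

The map $F$ enters (11) only at points within distance $\|h\|$ of $x^*$. Consequently none of (a)–(c) is needed to bound the level sets. That strong monotonicity suffices for this was shown by Peng and Fukushima [11] for quadratic $\phi$; see Qu, Wang and Zhang [12] for the generalized function.

**Corollary 4.1** *Assume C.1–C.4 and either C.5 or C.6, and let $F$ be strongly monotone on $R^n$. Then every level set $\{x\mid g(x)\le\ell\}$ is compact.*

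**Proof.** The set is closed, and $h$ is bounded on it by (10). Under C.6, $q$ is then bounded. Under C.5, the function $\theta\mapsto\phi(x-\theta x,y-\theta x)$ has zero derivative, so $\phi(x,y)=\phi(0,y-x)$ identically, and $q=\beta\nabla_y\phi(0,-h)$ is again bounded. Now (11) bounds $y$, and hence $x=y+h$. □

## 5. Descent method

Assume C.1–C.5. Fix $x^0\in R^n$ and let $T=\{x\mid g(x)\le g(x^0)\}$, which is compact by Corollary 4.1. For $\rho>0$, the search direction of [14] and the quantity used in its line search are
$$d(x)=r(x)+\rho s(x),\qquad w(x)=\|r(x)\|+\rho\|s(x)\|.$$
Both are continuous by Theorem 3.1. The method relies on the descent condition

$$\langle\nabla g(x),d(x)\rangle\le-\sigma w(x)^2\quad\text{for all }x\in T. \tag{12}$$

The next lemma is the computation of [14], finished by Young's inequality.

**Lemma 5.1** *Assume C.1–C.5, let $F$ be strongly monotone on $R^n$, and put $\tau=\max_{x\in T}\|\nabla F(x)\|$. If $0<\rho\le2\mu/(\mu^2+\tau^2)$, then (12) holds with $\sigma=\mu/4$.*

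**Proof.** Let $a=\|r\|$ and $b=\rho\|s\|$. Strong monotonicity implies $\langle r,\nabla F\,r\rangle\ge\mu a^2$. Using (9) and $\tau ab\le\mu a^2/2+\tau^2b^2/(2\mu)$, we obtain
$$\langle\nabla g,d\rangle\le-\mu a^2+\tau ab-\frac{b^2}{\rho}\le-\frac\mu2(a^2+b^2)\le-\frac\mu4(a+b)^2. \qquad\square$$

**Algorithm** ([14]). Fix $\gamma,\kappa\in(0,1)$. For $k=0,1,\dots$, stop if $g(x^k)=0$. Otherwise set $x^{k+1}=x^k+t\,d(x^k)$, where $t$ is the largest of $1,\gamma,\gamma^2,\dots$ for which $x=x^k$ satisfies

$$g(x+t\,d(x))\le g(x)-\kappa t\,w(x)^2. \tag{13}$$

**Theorem 5.1** *Assume C.1–C.5, and let $F$ be strongly monotone on $R^n$. Let $\rho,\sigma>0$ satisfy (12), and let $\kappa<\sigma$. Then the algorithm is well defined, and it either stops at $x^*$ or generates a sequence converging to $x^*$.*

**Proof.** For $\varepsilon>0$, consider the compact set $K_\varepsilon=\{x\in T\mid\|x-x^*\|\ge\varepsilon\}$. By (9) and Theorem 3.3, $w$ can vanish only at $x^*$, so $w$ is bounded below on $K_\varepsilon$ by some $\delta>0$. Since $g$ is continuously differentiable and $d$ is bounded on $K_\varepsilon$,
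$$\frac{g(x+t\,d(x))-g(x)}{t}\to\langle\nabla g(x),d(x)\rangle\quad\text{as }t\downarrow0,$$
uniformly on $K_\varepsilon$. Choose $\bar t\in(0,1]$ so that the error is at most $(\sigma-\kappa)\delta^2$ for $0<t\le\bar t$. By (12), the test (13) holds for all such $t$ and all $x\in K_\varepsilon$.

As $\varepsilon$ is arbitrary, the line search terminates at every point of $T\setminus\{x^*\}$, and the iterates remain in $T$. By Theorem 3.2, the algorithm stops exactly when it reaches $x^*$. Each step taken from $K_\varepsilon$ has $t\ge\gamma\bar t$ and so lowers $g$ by at least $\kappa\gamma\bar t\delta^2$. Since $g(x^k)$ is nonnegative and nonincreasing, each $K_\varepsilon$ contains only finitely many iterates. □

The corresponding theorem of [14] assumes one of (a)–(c) in addition. Its proof also invokes a level-set result established under C.6, although C.6 is not among its hypotheses. Conditions C.1–C.5 do not imply C.6, as $\phi(x,y)=\|x-y\|^2+\|x-y\|^4$ shows. Corollary 4.1 closes this gap.

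## 6. Concluding remarks

The equivalence between VIP and the equation $g(x)=0$ follows from one trial point, one first-order necessary condition and a check of signs. For strongly monotone $F$, inequality (11) gives cases (a) and (b) of the error bound under C.6, and compact level sets under either C.5 or C.6.

Assumptions (a)–(c) cannot simply be deleted from Theorem 4.1 as they were from Theorem 5.1. Huang and Ng [6] gave a strongly monotone problem for which the D-gap function fails to provide a global error bound, which settles the question left open in [14]. Error bounds and descent methods for nonsmooth or nonmonotone $F$ are studied in [7, 8].

## References

[1] Auchmuty, G., Variational principles for variational inequalities, *Numerical Functional Analysis and Optimization*, Vol. 10, pp. 863–874, 1989.

[2] Auslender, A., *Optimisation: Méthodes Numériques*, Masson, Paris, 1976.

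[3] Danskin, J.M., *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, New York, 1967.

[4] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vols. I and II, Springer, New York, 2003.

[5] Fukushima, M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99–110, 1992.

[6] Huang, L.R. and Ng, K.F., Equivalent optimization formulations and error bounds for variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 125, pp. 299–314, 2005.

[7] Li, G. and Ng, K.F., Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, *SIAM Journal on Optimization*, Vol. 20, pp. 667–690, 2009.

[8] Li, M.H., Meng, K.W. and Yang, X.Q., Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, *Journal of Global Optimization*, doi:10.1007/s10898-025-01558-6, 2025.

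[9] Pang, J.-S., A posteriori error bounds for the linearly-constrained variational inequality problem, *Mathematics of Operations Research*, Vol. 12, pp. 474–484, 1987.

[10] Peng, J.M., Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, Vol. 78, pp. 347–355, 1997.

[11] Peng, J.M. and Fukushima, M., A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Mathematical Programming*, Vol. 86, pp. 367–386, 1999.

[12] Qu, B., Wang, C.Y. and Zhang, J.Z., Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function, *Journal of Optimization Theory and Applications*, Vol. 119, pp. 535–552, 2003.

[13] Wu, J.H., Florian, M. and Marcotte, P., A general descent framework for the monotone variational inequality problem, *Mathematical Programming*, Vol. 61, pp. 281–300, 1993.

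[14] Yamashita, N., Taji, K. and Fukushima, M., Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 92, pp. 439–456, 1997. Theorem numbers and comments refer to the manuscript of August 18, 1995.
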